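\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathsf R}
\newcommand{\Rh}{\hat{\mathsf R}}
\newcommand{\Ib}{\bar I}
\newcommand{\Pb}{\bar P}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Fast Rate Information-theoretic Bounds\\ without Exponential Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gap between the population loss and the training loss of a learning algorithm can be controlled by the mutual information between its output and single training samples. Wu, Manton, Aickelin and Zhu proved a fast rate bound, linear in this information, under the $(\eta,c)$-central condition. That condition requires an exponential moment of the excess loss, and it fails for the squared loss when the noise has polynomial tails. Our first contribution is a weaker condition under which their bound holds up to a remainder of order $1/n$, with their theorem as the case of zero remainder. Under a Bernstein-type assumption, the new condition allows the lower tail of the excess loss to contain a component that has only two moments. For least squares over any sub-Gaussian class of bounded radius that is convex or well specified, it gives the fast rate bound for every algorithm once the noise has a fourth moment. Our second contribution is to show that these results are sharp. The remainder cannot be dropped, and the moment orders two and four cannot be lowered. In a range of moment orders below the threshold, we determine up to constants the worst-case excess risk of empirical risk minimization as a function of the information and the sample size.
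\end{abstract}

\section{Introduction}

A learning algorithm sees its loss on a training sample $\mathcal S_n=(Z_1,\dots,Z_n)$ but is judged by its loss on fresh data. The difference is its generalization error. Classical estimates of this quantity use the size of the hypothesis class or the stability of the algorithm. Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu} used instead the mutual information between the sample and the output $W$. Bu, Zou and Veeravalli~\cite{bu} showed that it suffices to consider one sample at a time. For a $\sigma$-sub-Gaussian loss, their result bounds the expected generalization error by
\[
\sqrt{2\sigma^2\Ib},\qquad\text{where }\ \Ib=\frac1n\sum_{i=1}^n I(W;Z_i).
\]

In Gaussian mean estimation, both $\Ib$ and the generalization error have order $1/n$, so the square root loses the rate. Wu, Manton, Aickelin and Zhu~\cite{wu} removed it. Under their $(\eta,c)$-central condition, the expected excess risk $\R$ and the expected empirical excess risk $\Rh$ satisfy
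\begin{equation}\label{eq:wu}
c\,\R\le \Rh+\frac{\Ib}{\eta}.
\end{equation}

This condition requires $\E[e^{-\eta r}]<\infty$, where $r$ is the excess loss. The requirement may seem inseparable from mutual information. Without an exponential moment, every Kullback--Leibler ball contains laws under which the mean of $r$ is arbitrarily negative. However, not every law in the ball can be produced by an algorithm, because one output cannot be strongly correlated with the same feature of $n$ independent samples. The proof of \eqref{eq:wu} makes no use of this constraint. We use it to obtain the following results.

\begin{itemize}
\item We introduce the $(\eta,c,\kappa)$-central condition and prove \eqref{eq:wu} with a remainder (Theorem~\ref{thm:general}). The case $\kappa=0$ contains the theorem of~\cite{wu} with the same constants. We also show that \eqref{eq:wu} itself holds for all algorithms only if an exponential moment exists (Lemma~\ref{lem:exact}).

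\item Our main result (Theorem~\ref{thm:main}) verifies the new condition for heavy-tailed problems and gives
\[
\R\le 2\Rh+C\Big(\Ib+\frac1n\Big).
\]
The constant $C$ depends only on tail and Bernstein parameters, and not on the size of the class. Two moments suffice for Lipschitz losses, and four noise moments suffice for least squares over sub-Gaussian classes. In the Lipschitz case, $\Ib$ can be replaced by a quantity that is always finite (Theorem~\ref{thm:two}).

\item Suppose the lower tail is governed by the product of a heavy-tailed factor and a factor with tails $e^{-t^\alpha}$. We show that the exact number of moments needed for the fast rate is $2\alpha/(\alpha-1)$. In a range below this threshold we prove intermediate rates, and we show that empirical risk minimization (ERM) attains them (Theorems~\ref{thm:inter} and~\ref{thm:lower}).
\end{itemize}

\subsection{Related Works}

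The closest result is \eqref{eq:wu}, which builds on the central and witness conditions of~\cite{erven,gm}. Fast rate bounds in terms of conditional mutual information appear in~\cite{gsz,hd} and, for sequential problems, in~\cite{ff}. They assume bounded losses or bounded excess losses.

Heavy tails have been treated in several ways. The bounds of~\cite{jiao,ag,ln} replace mutual information by a divergence of $\chi^2$ type, which can be infinite when $\Ib=O(1/n)$. Those of~\cite{hg,wm} contain moments of the loss on the training points, which must then be controlled separately for each algorithm. The unbounded-loss bound of~\cite{sz} uses one envelope for all hypotheses, and the bounds of~\cite{rg} use moments of the loss itself. Neither quantity shrinks with the excess risk. Other works correct the loss by a function of the sample point alone~\cite{gm,zhou} or of the hypothesis alone~\cite{casado}. Remark~\ref{rem:indep} explains why such corrections cannot give Theorem~\ref{thm:main}. To our knowledge, no earlier result gives a bound linear in $\Ib$, with remainder $O(1/n)$, under polynomial moment assumptions of the kind used here.

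Several ingredients are borrowed. The lower tail of a nonnegative variable is controlled by its second moment~\cite{maurer}. Lemma~\ref{lem:dec} is an elementary form of the maximal correlation bound for independent samples; see~\cite{dks}. Carmon, Livni and Yehudayoff~\cite{cly} subtract a linear term to make a bounded convex excess loss nonnegative before applying a covering argument, and our compensators extend that device. Envelopes, multipliers and rare large noise values are standard in the empirical process analysis of heavy-tailed regression~\cite{mendelson,hw,kp}. The bounds in those works depend on the complexity of the class, whereas ours depend on the information used by the algorithm.

\section{Problem Formulation}

Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $\mu$ on $\mathcal Z$. An algorithm $\mathcal A$ is a Markov kernel from $\mathcal S_n$ to a hypothesis $W\in\mathcal W$. All spaces are standard Borel and all functions are measurable. The loss $\ell(w,\cdot)$ is $\mu$-integrable for each $w$, and $w^*$ minimizes $\E_\mu[\ell(w,Z)]$. The excess loss and the excess risk are
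\[
r(w,z)=\ell(w,z)-\ell(w^*,z),\qquad \mathcal R(w)=\E_\mu[r(w,Z)]\ge0 .
\]
As in~\cite{wu}, we call $(\mu,\ell,\mathcal W,\mathcal A)$ a learning tuple. The output has one joint law with a fresh point and another with a randomly chosen training point:
\[
Q=P_W\otimes\mu,\qquad \Pb=\frac1n\sum_{i=1}^nP_{WZ_i}.
\]
These laws have the same marginals. We assume that $r$ is integrable under both, and we put
\[
\R=\E_Q[r],\qquad \Rh=\E_{\Pb}[r],\qquad \gen=\R-\Rh .
\]
Thus $\gen$ is the expected generalization error, and $\Rh\le0$ for ERM. We write $J=n\Ib=\sum_iI(W;Z_i)$, and $x_+$ and $x_-$ for the positive and negative parts of $x$.

We use two standard facts. Convexity gives $\KL(\Pb\|Q)\le\Ib$, so the Donsker--Varadhan inequality yields
\begin{equation}\label{eq:dv}
\E_{\Pb}[f]\le\Ib+\log\E_Q[e^f]
\end{equation}
for every $\Pb$-integrable $f$. Also, independence gives $J\le I(W;\mathcal S_n)$~\cite{bu}, which is at most the entropy $H(W)$ when $\mathcal W$ is finite.

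\section{Individual Mutual Information Bounds under Heavy Tails}

\subsection{Existing Bounds}

The following is the result that we improve.

\begin{theorem}[Wu et al.~{\cite[Theorem 4]{wu}}]\label{thm:wu}
Let $\eta>0$ and $0<c\le1$. If the $(\eta,c)$-central condition $\log\E_Q[e^{-\eta r}]\le-c\eta\R$ holds, then so does \eqref{eq:wu}.
\end{theorem}

Its hypothesis can fail in a problem where both the information and the error decay at the fast rate.

\begin{example}[Heavy-tailed mean estimation]\label{ex:mean}
Let $Z=T+\zeta$, where $T$ has Student's distribution with three degrees of freedom and $\zeta$ is an independent standard Gaussian. Then $\E[Z^2]=4$. Take $\ell(w,z)=(w-z)^2$ and $n\ge2$, and let $W$ be the sample mean. We have
\[
\gen=\frac8n,\qquad \Ib\le\frac2{n-1}.
\]
However, $\E_Q[e^{-\eta r}]=\infty$ for every $\eta>0$. The quantities $I(W;\mathcal S_n)$, $\chi^2(P_{WZ_i}\|Q)$ and $\E_{\Pb}[r^2]$ are infinite as well. The calculations are in Appendix~\ref{app:mean}.
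\end{example}

\subsection{Recovering the Fast Rate with Two Moments}

We will add to the loss a function that cancels its heavy lower tail and that no algorithm can overfit by much.

\begin{definition}[Compensator]
A compensator is a function
\[
G(w,z)=a_0(w)+b_0(z)+\langle a(w),b(z)\rangle,
\]
where $a_0(W)$ and $b_0(Z)$ are integrable, and $a(W)$ and $b(Z)$ are square-integrable vectors in some $\mathbb R^d$. Its size in this representation is
\[
s(G)=\big(\E\|a(W)-\E a(W)\|^2\cdot\E\|b(Z)-\E b(Z)\|^2\big)^{1/2}.
\]
\end{definition}

\begin{lemma}\label{lem:dec}
For every algorithm and every compensator, $|\E_{\Pb}[G]-\E_Q[G]|\le s(G)/\sqrt n$.
\end{lemma}

The loss itself need not have this form. It is enough that an envelope of the loss does. To state this precisely, let $\Lambda$ be the density with respect to $Q$ of the absolutely continuous part of $\Pb$, and define
\[
\chi_-=\E_Q\big[(1-\Lambda)_+^2\big].
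\]
This quantity ignores the pairs $(w,z)$ that training makes more likely.

\begin{theorem}\label{thm:two}
Suppose that $|\ell(w,z)-a_0(w)-b_0(z)|\le\rho(w)F(z)$, where $a_0(W)$ and $b_0(Z)$ are integrable, and $\rho(W)$ and $F(Z)$ are nonnegative and square-integrable. Then $\chi_-\le\min\{1,2\Ib\}$ and
\begin{equation}\label{eq:two}
|\gen|\le\|\rho(W)\|_2\,\|F(Z)\|_2\Big(2\sqrt{\chi_-}+\frac1{\sqrt n}\Big).
\end{equation}
\end{theorem}

\begin{corollary}[Lipschitz losses]\label{cor:lip}
Let $d$ be a metric on $\mathcal W$. Suppose that $|r(w,z)|\le F(z)\,d(w,w^*)$ and $\mathcal R(w)\ge\lambda\, d(w,w^*)^2$ for some $\lambda>0$. Then every algorithm satisfies
\[
\R\le2\Rh+\frac{9\,\E[F^2]}{\lambda}\Big(\Ib+\frac1n\Big).
\]
\end{corollary}

These three statements are proved in Appendix~\ref{app:two}. They need no convexity.

\begin{example}[Example~\ref{ex:mean} continued]
Take $a_0(w)=w^2$, $b_0(z)=z^2$, $\rho(w)=|w|$ and $F(z)=2|z|$. Then \eqref{eq:two} gives
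\[
\gen\le\frac8{\sqrt n}\Big(\frac4{\sqrt{n-1}}+\frac1{\sqrt n}\Big)\le\frac{40}{n-1},
\]
which has the correct order.
\end{example}

\subsection{Tightness and Justification of the Remainder}

Fix $n$, $\eta>0$ and $0<c\le1$. The smallest remainder with which \eqref{eq:wu} holds for all algorithms is
\[
\Delta_n=\sup_{\mathcal A}\big(c\R-\Rh-\Ib/\eta\big).
\]
The algorithm that always returns $w^*$ shows that $\Delta_n\ge0$.

\begin{lemma}\label{lem:exact}
\textup{(a)} $\Delta_n=0$ if and only if $\log\E_\mu[e^{-\eta r(w,Z)}]\le-c\eta\mathcal R(w)$ for every $w$.

\textup{(b)} If $\mathcal W$ and $\mathcal Z$ are finite, then
\[
\Delta_n=\inf_G\ \E\Big[\max_{w}\frac1n\sum_{i=1}^nG(w,Z_i)\Big].
\]
The infimum is over all $G$ such that $\log\E_\mu[e^{-\eta(r(w,Z)+G(w,Z))}]\le-c\eta\mathcal R(w)$ for every $w$.
\end{lemma}

The proof is in Appendix~\ref{app:exact}. By part (a), a single hypothesis with a heavy lower tail forces a positive remainder. By part (b), the best remainder for a finite problem is exactly the least cost of restoring the central condition by adding a function to the loss.

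\begin{remark}
The coefficient of $1/\sqrt n$ in \eqref{eq:two} is optimal for every $n$. Let $Z\sim\mathrm{Bernoulli}(\pi)$, $W=\max_iZ_i$ and $\ell(w,z)=-wz$, with $\rho(w)=w$ and $F(z)=z$. Put $\theta=1-(1-\pi)^n$. Then $\gen=\pi(1-\theta)$ and $\|\rho\|_2\|F\|_2=\sqrt{\theta\pi}$. As $\pi\to0$, their ratio tends to $1/\sqrt n$, while $\Ib\to0$.
\end{remark}

\section{Fast Rate Results without Exponential Moments}

\subsection{New Bounds with the $(\eta,c,\kappa)$-Central Condition}

Theorem~\ref{thm:two} needs a pointwise envelope, whose norm can be large in high dimension. For linear prediction with Gaussian features in $\mathbb R^d$, its square grows linearly in $d$. To avoid this, we compensate only the heavy-tailed part of the loss and leave the light-tailed part to the mutual information.

\begin{definition}[$(\eta,c,\kappa)$-central condition]
Let $\eta>0$, $0<c\le1$ and $\kappa\ge0$. A learning tuple is $(\eta,c,\kappa)$-central if some compensator $G$ satisfies
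\[
\log\E_Q\big[e^{-\eta(r+G-\E_Q[G])}\big]\le-c\eta\R
\qquad\text{and}\qquad s(G)^2\le\kappa\R .
\]
\end{definition}

\begin{theorem}[Fast rate with the $(\eta,c,\kappa)$-central condition]\label{thm:general}
Every $(\eta,c,\kappa)$-central tuple satisfies
\begin{equation}\label{eq:general}
c\R\le\Rh+\frac{\Ib}{\eta}+\sqrt{\frac{\kappa\R}{n}} .
\end{equation}
Consequently, for $0<c'<c$,
\[
\R\le\frac{\Rh}{c'}+\frac{1}{c'\eta n}\sum_{i=1}^nI(W;Z_i)+\frac{\kappa}{4c'(c-c')n}.
\]
The same bound holds for $\gen$ with $(1-c')\Rh/c'$ as the first term.
\end{theorem}

The proof is in Appendix~\ref{app:general}. With $G=0$ and $\kappa=0$, inequality \eqref{eq:general} is Theorem~\ref{thm:wu}.

\begin{example}
Consider the sample mean of $\mathcal N(0,\sigma^2)$ data under the squared loss. The compensator $G=-w^2+2wz$ shows that the tuple is $(\eta,1,4\sigma^2)$-central for every $\eta$. Here $\R=\sigma^2/n$, so for $n\ge2$, letting $\eta\to\infty$ in \eqref{eq:general} gives $\gen\le2\sigma^2/n$. This is the true value. Hence the coefficient of the last term in \eqref{eq:general} cannot be reduced.
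\end{example}

We now give a tail assumption under which the new condition can be verified.

\begin{assumption}\label{as:sum}
There are a constant $M>0$ and functions $0\le\rho\le M$, $F\ge0$ and $V\ge0$ such that, for all $w$ and $z$,
\[
r(w,z)\ge-\rho(w)\big(F(z)+V(w,z)\big),\qquad \E_\mu[F^2]\le1,\qquad \E_\mu\big[e^{2V(w,Z)}\big]\le2 .
\]
\end{assumption}

The function $\rho$ is the scale of the lower tail. The heavy part $F$ is common to all hypotheses. The light part $V$ may vary arbitrarily with $w$, so $\sup_wV(w,z)$ may be infinite, and it need not be independent of $F$. The variance parameter is
\begin{equation}\label{eq:v}
v=\max\big\{\E_Q[r_+^2],\ \E[\rho(W)^2]\big\}.
\end{equation}
It depends only on $\mu$ and the marginal law of $W$.

\begin{theorem}[Fast rate under heavy tails]\label{thm:main}
If Assumption~\ref{as:sum} holds and $v<\infty$, then
\begin{equation}\label{eq:main1}
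\gen\le\sqrt{10\,v\Ib}+M\Ib+\sqrt{\frac vn}.
\end{equation}
Suppose in addition that $v\le B\R$ for some $B>0$. Then the tuple is $(\eta,1-\frac52\eta B,B)$-central for $0<\eta<\min\{\frac1M,\frac2{5B}\}$, and for every $c\in(0,1)$,
\begin{equation}\label{eq:main2}
c\R\le\Rh+M\Ib+\frac{11B}{4(1-c)}\Big(\Ib+\frac1n\Big).
\end{equation}
In particular, $\R\le2\Rh+2M\Ib+11B(\Ib+1/n)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. When $\sum_iI(W;Z_i)\ge1$, the term $1/n$ is at most $\Ib$, and \eqref{eq:main2} has exactly the form \eqref{eq:wu}.

\subsection{Connection with Other Conditions}

The requirement $v\le B\R$ is a Bernstein condition, averaged over the output of the algorithm. Wu et al.~\cite[Corollary 1]{wu} derive their condition from such an inequality when $r$ is bounded below. Their other sufficient conditions are the central condition with a witness condition, and sub-Gaussian, sub-exponential or sub-Gamma tails. All of them supply an exponential moment of $-r$, which Assumption~\ref{as:sum} does not.

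In prediction problems, the heavy and light parts usually multiply. If the loss is convex in the prediction $f_w(x)$, then $r$ is at least the derivative of the loss at $f_{w^*}(x)$ times $f_w(x)-f_{w^*}(x)$. This leads to the following assumption, with parameters $\alpha\ge1$ and $p\ge1$.

\begin{assumption}\label{as:prod}
There are a constant $M>0$ and functions $0\le\rho\le M$, $F_0\ge0$ and $V_0\ge0$ such that, for all $w$ and $z$,
\[
r(w,z)\ge-\rho(w)F_0(z)V_0(w,z),\qquad \E_\mu[F_0^p]\le1,\qquad \E_\mu\big[e^{2V_0(w,Z)^\alpha}\big]\le2 .
\]
\end{assumption}

We define $v$ by \eqref{eq:v} as before, and we write $q=\alpha/(\alpha-1)$. Young's inequality gives $F_0V_0\le F_0^q+V_0^\alpha$. Taking $F=F_0^q$ and $V=V_0^\alpha$ proves the following.

\begin{corollary}\label{cor:prod}
If Assumption~\ref{as:prod} holds with $\alpha>1$ and $p\ge2q$, then Assumption~\ref{as:sum} holds with the same $\rho$, and Theorem~\ref{thm:main} applies.
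\end{corollary}

Table~\ref{tab} collects these conditions.

\begin{table}[ht]
\centering
\caption{Conditions for a bound linear in $\Ib$. The last three are combined with a growth or Bernstein condition.}\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
Condition & Moment requirement & Compensator & Remainder\\
\hline
$(\eta,c)$-central~\cite{wu} & $\E_Q[e^{-\eta r}]<\infty$ & $0$ & $0$\\
Lipschitz (Corollary~\ref{cor:lip}) & $F\in L_2$ & $d(w,w^*)F(z)$ & $O(1/n)$\\
Heavy plus light (Theorem~\ref{thm:main}) & $F\in L_2$ & $\rho(w)F(z)$ & $O(1/n)$\\
Heavy times light (Corollary~\ref{cor:prod}) & $F_0\in L_{2q}$ & $\rho(w)F_0(z)^q$ & $O(1/n)$\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Independence is essential]\label{rem:indep}
Theorem~\ref{thm:wu} remains true if $Z_1=\dots=Z_n$. So does any bound obtained from \eqref{eq:dv} after a correction of the form $a_0(w)+b_0(z)$. Theorem~\ref{thm:main} does not. To see this, let $Z_1=\dots=Z_n\sim\mathrm{Bernoulli}(\pi)$ with $\pi\le1/4$, let $W=Z_1$, and let $r(w,z)=w(1-z/\sqrt\pi)$. Assumption~\ref{as:sum} holds with $\rho=w$, $F=z/\sqrt\pi$ and $V=0$, and $v\le2\R$. But $\Rh=\pi-\sqrt\pi$ and $\Ib=O(\pi\log(1/\pi))$. The right side of \eqref{eq:main2} is therefore negative for small $\pi$ and large $n$.
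\end{remark}

\subsection{Extensions to Intermediate Rates}

With fewer than $2q$ moments, the rate depends on the information and the sample size separately. Define
\[
\Phi(t)=\frac tn+\Big(\frac{t^{\,p}}{n^{\alpha(p-1)}}\Big)^{1/(\alpha+p)} .
\]

\begin{theorem}[Intermediate rates]\label{thm:inter}
Suppose that Assumption~\ref{as:prod} holds with $\alpha>1$ and $\max\{2,q\}<p\le2q$, and that $v\le B\R$. Then
\[
\R\le2\Rh+C\,\Phi\Big(\sum_{i=1}^nI(W;Z_i)\Big),
\]
where $C$ depends only on $\alpha$, $p$, $B$ and $M$.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\alpha\ge1$, $p\ge1$ and $1\le t\le n$. There are a finite problem satisfying Assumption~\ref{as:prod} with $M=1$, and an ERM for it, such that
\[
v\le2\R,\qquad \sum_{i=1}^nI(W;Z_i)\le H(W)\le3t,\qquad \R\ge2^{-p-3}\min\{1,\Phi(t)\}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:inter} and~\ref{app:lower}. Together with Corollary~\ref{cor:prod}, they show that $\Phi(t)$ is the order of the worst-case excess risk of ERM under the budget $J\le3t$, for all $p>\max\{2,q\}$ and $1\le t\le n$.

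At $t=1$, the second term of $\Phi$ is $n^{-\alpha(p-1)/(\alpha+p)}$. This decays more slowly than $1/n$ exactly when $p<2q$. The threshold in Corollary~\ref{cor:prod} is therefore sharp, even for ERM and even if $J$ is replaced by $H(W)$. When $\alpha=1$, no finite number of moments suffices.

\section{Examples}

\subsection{Least Squares with Heavy-tailed Noise}

Let $\ell(w,(x,y))=(y-f_w(x))^2$, and write $u_w=f_w(X)-f_{w^*}(X)$ and $\xi=Y-f_{w^*}(X)$. Assume that $\mathcal R(w)\ge\|u_w\|_2^2$ for all $w$. This holds if the class is convex or if $f_{w^*}$ is the regression function. Assume also that the class is sub-Gaussian and has bounded radius: whenever $\|u_w\|_2>0$,
\begin{equation}\label{eq:subg}
\E\exp\Big(\frac{2u_w^2}{K^2\|u_w\|_2^2}\Big)\le2,\qquad \|u_w\|_2\le D .
\end{equation}
For linear predictors with centered Gaussian features, $K$ is an absolute constant, whatever the dimension and the covariance.

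\begin{corollary}\label{cor:ls}
If $\|\xi\|_4\le\sigma$, then every algorithm satisfies
\[
\R\le2\Rh+\frac{12K^2(KD+2\sigma)^2}{n}\Big(1+\sum_{i=1}^nI(W;Z_i)\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:ls}. The noise need not be independent of $X$.

\subsection{The Sample Median}

Theorem~\ref{thm:two} can improve on \eqref{eq:wu} for bounded losses too. Let $\mu$ be uniform on $[0,1]$, let $\ell(w,z)=|w-z|$, and let $n=2m+1\ge3$. ERM returns the sample median, which has mean $1/2$ and variance $1/(4(n+2))$. Since $W=Z_i$ with probability $1/n$, we have $I(W;Z_i)=\infty$, and \eqref{eq:wu} is vacuous.

Given $W=w$, there are $m$ uniformly distributed samples on each side of $w$. Hence $\Lambda(w,z)=m/(nw)$ for $z<w$ and $\Lambda(w,z)=m/(n(1-w))$ for $z>w$. By symmetry,
\[
\chi_-=2\,\E\Big[\frac{(W-m/n)_+^2}{W}\Big]\le\frac{2n}{m}\Big(\frac1{4(n+2)}+\frac1{4n^2}\Big)\le\frac3{2n}.
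\]
Since $|r(w,z)|\le|w-1/2|$, Theorem~\ref{thm:two} gives $\gen\le(\sqrt6+1)/(2n)$.

\subsection{Examples with Too Few Moments}

\begin{example}[Two moments are needed]
Let $1<p<2$, $\mathcal W=\{0,1\}$, $Z\sim\mathrm{Bernoulli}((2n)^{-p})$ and $\ell(w,z)=w(1-2nz)$. Then $\mathcal R(1)\to1$, and the envelope $F(z)=1+2nz$ satisfies $\|F\|_p\le2$. ERM returns $1$ exactly when some $Z_i=1$. Thus $\R\asymp n^{1-p}$, although $J\le\log2$. So the $L_2$ norm in Corollary~\ref{cor:lip} and Assumption~\ref{as:sum} cannot be replaced by the $L_p$ norm.
\end{example}

\begin{example}[Four moments are needed for least squares]
Let $2\le p<4$, and put
\[
\gamma=\frac{2(p-1)}{p+2}<1,\qquad h=n^{\gamma/2},\qquad N=\lceil e^{h^2}\rceil,\qquad \pi=(h/n)^p=n^{-1-\gamma}.
\]
Let $X$ be uniform on $\{1,\dots,N\}$. Independently of $X$, let $Y$ equal each of $\pm n/h$ with probability $\pi/2$, and $0$ otherwise. The class consists of the regression function $f_0=0$ and the functions
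\[
f_j(x)=1+(h-1)\one\{x=j\},\qquad 1\le j\le N .
\]
Then $\|\xi\|_p=1$ and $1\le\mathcal R(j)=\|f_j\|_2^2\le2$. Condition \eqref{eq:subg} holds with $K^2=8$ and $D^2=2$, because $e^{1/4}+e^{h^2/4}/N\le e^{1/4}+e^{-3/4}<2$.

If all labels vanish, ERM returns $0$. Hence $\PP(W\ne0)\le n\pi=n^{-\gamma}$, and
\[
J\le H(W)\le\log2+n^{-\gamma}\log N\le3 .
\]
Now consider the event that exactly one label $Y_i$ is nonzero, that this label is positive, and that $X_i$ occurs only once in the sample. It has probability $(\frac12-o(1))n^{-\gamma}$. On this event, the total training loss of $f_{X_i}$ minus that of $f_0$ is $(n-1)+h^2-2n<0$, so $W\ne0$. Therefore $\R\ge(\frac12-o(1))n^{-\gamma}$. Corollary~\ref{cor:ls} thus fails with $\|\xi\|_p$ in place of $\|\xi\|_4$, whatever the numerical constant.
\end{example}

\section{Conclusion}

An exponential moment is necessary for the fast rate bound \eqref{eq:wu} to hold exactly for all algorithms. Once a remainder of order $1/n$ is allowed, the independence of the samples lets us replace it by polynomial moments on the part of the tail that the hypotheses share, and the number of moments needed can be determined exactly. Our fast rates hold in expectation and still require a growth or Bernstein condition. We have not optimized the constants in Theorem~\ref{thm:main}, and we do not determine the optimal rate under Assumption~\ref{as:prod} when $p\le\max\{2,q\}$.

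\appendices

\section{Proofs of Lemma~\ref{lem:dec}, Theorem~\ref{thm:two} and Corollary~\ref{cor:lip}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
The terms $a_0$ and $b_0$ cancel because $\Pb$ and $Q$ have the same marginals. Hence
\[
\E_{\Pb}[G]-\E_Q[G]=\E\Big\langle a(W)-\E a(W),\ \frac1n\sum_{i=1}^n\big(b(Z_i)-\E b(Z)\big)\Big\rangle .
\]
By independence, the second vector has mean square $\E\|b(Z)-\E b(Z)\|^2/n$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Clearly $\chi_-\le1$. If $\Ib<\infty$, then $\Pb\ll Q$. The inequality $t\log t-t+1\ge(1-t)_+^2/2$ for $t\ge0$ then gives $\chi_-\le2\KL(\Pb\|Q)\le2\Ib$.

Put $h=\ell-a_0-b_0$ and $G=\rho F$. Both are integrable under $Q$ and $\Pb$, and
\[
\gen=\E_Q[h]-\E_{\Pb}[h]=\big(\E_Q[h+G]-\E_{\Pb}[h+G]\big)+\big(\E_{\Pb}[G]-\E_Q[G]\big).
\]
By Lemma~\ref{lem:dec}, the second difference is at most $\|\rho\|_2\|F\|_2/\sqrt n$. Since $0\le h+G\le2G$, discarding the singular part of $\Pb$ can only increase the first difference. It is therefore at most
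\[
\E_Q[(h+G)(1-\Lambda)]\le2\,\E_Q[G(1-\Lambda)_+]\le2\|\rho\|_2\|F\|_2\sqrt{\chi_-}.
\]
The last step uses the Cauchy--Schwarz inequality and the independence of $W$ and $Z$ under $Q$. The same argument applied to $-h$ bounds $-\gen$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Take $a_0=0$, $b_0=\ell(w^*,\cdot)$ and $\rho=d(\cdot,w^*)$, and let $B=\E[F^2]/\lambda$. Then $\|\rho\|_2^2\|F\|_2^2\le B\R$, so
\[
\R-\Rh\le\sqrt{B\R}\,\big(\sqrt{8\Ib}+n^{-1/2}\big)\le\sqrt{9B\R(\Ib+1/n)}\le\frac{\R}2+\frac{9B}2\Big(\Ib+\frac1n\Big).
\]
Rearranging gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

\begin{proof}
(a) Suppose that the stated inequality holds for every $w$. Then $f=\eta(c\mathcal R(w)-r)$ satisfies $\E_Q[e^f]\le1$, and \eqref{eq:dv} gives $\Delta_n\le0$.

Conversely, suppose that $\Delta_n=0$. Fix $w\ne w^*$ and a bounded probability density $g$ with respect to $\mu$. For small $\epsilon>0$, let the algorithm return $w$ with probability $\epsilon\prod_ig(Z_i)$, and $w^*$ otherwise. Then $\PP(W=w)=\epsilon$. The conditional density of $Z_i$ is $g$ given $W=w$, and $(1-\epsilon g)/(1-\epsilon)$ given $W=w^*$. The second law has $\chi^2$-divergence $O(\epsilon^2)$ from $\mu$, so
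\[
\Ib=\epsilon\,\E_\mu[g\log g]+O(\epsilon^2).
\]
Dividing \eqref{eq:wu} by $\epsilon$ and letting $\epsilon\to0$ gives
\[
c\mathcal R(w)\le\E_\mu[g\,r(w,Z)]+\eta^{-1}\E_\mu[g\log g].
\]
Choose $g$ proportional to $e^{-\eta r_k}$, where $r_k=\max\{r(w,\cdot),-k\}$. Since $r(w,\cdot)\le r_k$, the right side is at most $-\eta^{-1}\log\E_\mu[e^{-\eta r_k}]$. Letting $k\to\infty$ proves the claim by monotone convergence.

(b) Permuting the sample at random before running the algorithm preserves $\Pb$ and $Q$, and makes each $P_{WZ_i}$ equal to $\Pb$. We may therefore replace $\Ib$ by $\KL(\Pb\|Q)$ in the definition of $\Delta_n$. The Donsker--Varadhan formula, applied conditionally on $W$, gives
\[
\KL(\Pb\|Q)=\sup\big\{\E_{\Pb}[f]:\ \E_\mu[e^{f(w,Z)}]\le1\text{ for all }w\big\}.
\]
The substitution $f=\eta(c\mathcal R(w)-r-G)$ now yields $\Delta_n=\sup_{\mathcal A}\inf_G\E_{\Pb}[G]$, with $G$ ranging over the set in the statement. This set is convex, the algorithms form a compact convex set, and $\E_{\Pb}[G]$ is bilinear in finitely many variables. By the minimax theorem~\cite{sion}, the supremum and the infimum can be exchanged. For fixed $G$, the best algorithm returns a maximizer of $\sum_iG(w,Z_i)$, which gives the formula.
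\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Let $G$ be any function that is integrable under $Q$ and $\Pb$, and put $y=\eta(r+G)$. Applying \eqref{eq:dv} to $f=\E_Q[y]-y$ gives
\begin{equation}\label{eq:basic}
\gen\le\frac{\Ib}{\eta}+\frac1\eta\log\E_Q\big[e^{\E_Q[y]-y}\big]+\E_{\Pb}[G]-\E_Q[G].
\end{equation}
For the compensator in the $(\eta,c,\kappa)$-central condition, the logarithmic term is at most $(1-c)\R$. By Lemma~\ref{lem:dec}, the last difference is at most $\sqrt{\kappa\R/n}$. This proves \eqref{eq:general}. The remaining claims follow from $\gen=\R-\Rh$ and
\[
\sqrt{\frac{\kappa\R}{n}}\le(c-c')\R+\frac{\kappa}{4(c-c')n}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound the logarithmic term in \eqref{eq:basic}.

\begin{lemma}\label{lem:cgf}
Let $x$ and $g\ge0$ be integrable random variables, and let $y=x+g$. Then
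\[
\log\E\big[e^{\E[y]-y}\big]\le\E[x_+^2]+\E[\min\{g,g^2\}]+\tfrac12\E\big[y_-^2e^{y_-}\big].
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=e^{-t}-1+t$. Since $\log u\le u-1$, the left side is at most $\E[\phi(y)]$. For $y<0$, Taylor's theorem gives $\phi(y)\le\frac12y_-^2e^{y_-}$. On $[0,\infty)$, the function $\phi$ is increasing and convex, and $\phi(t)\le\min\{t,t^2/2\}$. For $y\ge0$ it follows that
\[
\phi(y)\le\phi(x_++g)\le\tfrac12\phi(2x_+)+\tfrac12\phi(2g)\le x_+^2+\min\{g,g^2\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $G=\rho F$, so that $s(G)^2\le v$. Let $0<\eta\le1/M$, and apply Lemma~\ref{lem:cgf} under $Q$ with $x=\eta r$ and $g=\eta G$. Each of the first two terms is at most $\eta^2v$.

For the third term, Assumption~\ref{as:sum} gives $y_-\le\eta\rho V\le V$. For $t\ge0$ we have $t^2\le e^t-1$, and hence $t^2e^t\le e^{2t}-1$. Thus
\begin{equation}\label{eq:V}
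\E_\mu\big[V(w,Z)^2e^{V(w,Z)}\big]\le1\qquad\text{for every }w .
\end{equation}
It follows that $\E_Q[y_-^2e^{y_-}]\le\eta^2\E[\rho(W)^2]\le\eta^2v$. Adding the three terms,
\[
\log\E_Q\big[e^{\E_Q[y]-y}\big]\le\tfrac52\eta^2v .
\]
When $v\le B\R$, this proves the asserted central condition. In general, \eqref{eq:basic} and Lemma~\ref{lem:dec} give
\[
\gen\le\frac{\Ib}\eta+\frac52\eta v+\sqrt{\frac vn}.
\]
If $0<\Ib<\infty$, the choice $1/\eta=M+\sqrt{5v/(2\Ib)}$ proves \eqref{eq:main1}. If $\Ib=0$, let $\eta\to0$. If $\Ib=\infty$, there is nothing to prove.

Finally, when $v\le B\R$,
\[
\sqrt{10v\Ib}+\sqrt{\frac vn}\le\sqrt{11B\R\Big(\Ib+\frac1n\Big)}\le(1-c)\R+\frac{11B}{4(1-c)}\Big(\Ib+\frac1n\Big).
\]
Substituting this into \eqref{eq:main1} proves \eqref{eq:main2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:inter}}\label{app:inter}

\begin{proof}
We may assume that $\Ib<\infty$. Constants $C$ depend only on $\alpha,p,B,M$ and may change from line to line. Let $m=p/(p-2)>1$ and $0<\eta\le1/M$, and put
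\[
a=m\eta\rho F_0,\qquad g=\frac{a^q}{q},\qquad G=\frac g\eta,\qquad x=\eta r,\qquad y=x+g .
\]
Since $\rho$ is bounded and $p>q$, the function $G$ is integrable under $Q$ and $\Pb$.

\emph{The logarithmic term in \eqref{eq:basic}.} We have $\E_Q[x_+^2]\le\eta^2v$. Considering $a\le1$ and $a>1$ separately gives $\min\{g,g^2\}\le a^2+a^p$. As $\eta\rho\le1$ and $p>2$, the $Q$-expectation of this quantity is at most $C\eta^2v$.

Assumption~\ref{as:prod} gives $x\ge-aV_0/m$. From this and Young's inequality,
\[
y_-\le\eta\rho F_0V_0
\qquad\text{and}\qquad
y_-\le\frac{(V_0/m)^\alpha}{\alpha}\le\frac{V_0^\alpha}{m}.
\]
For each $w$, H\"older's inequality with exponents $p/2$ and $m$ gives
\[
\E_\mu\big[F_0^2V_0^2e^{V_0^\alpha/m}\big]\le\big(\E_\mu[V_0^{2m}e^{V_0^\alpha}]\big)^{1/m}\le\Big(2\sup_{t\ge0}t^{2m}e^{-t^\alpha}\Big)^{1/m}\le C .
\]
Hence $\E_Q[y_-^2e^{y_-}]\le C\eta^2v$. By Lemma~\ref{lem:cgf}, the logarithmic term in \eqref{eq:basic} is at most $C\eta\R$. It is therefore at most $\R/4$ for $\eta\le\eta_0$, where $\eta_0\in(0,1/M]$ depends only on $\alpha,p,B,M$.

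\emph{The cost of $G$.} Let $\beta=p/q\in(1,2]$ and $\beta'=\beta/(\beta-1)\ge2$. The von Bahr--Esseen inequality~\cite{vbe} states that $\E|\sum_iY_i|^\beta\le2\sum_i\E|Y_i|^\beta$ for independent centered $Y_i$. Thus
\[
A_n=\frac1n\sum_{i=1}^n\big(F_0(Z_i)^q-\E_\mu[F_0^q]\big)
\qquad\text{satisfies}\qquad \|A_n\|_\beta\le Cn^{-1/\beta'}.
\]
Since $q\beta'\ge2$ and $\rho\le M$, we also have $\E[\rho(W)^{q\beta'}]\le C\R$. The inequalities of H\"older and Young now give
\begin{align*}
\E_{\Pb}[G]-\E_Q[G]&=\frac{m^q\eta^{q-1}}{q}\,\E[\rho(W)^qA_n]\\
&\le C\eta^{q-1}\Big(\frac{\R}{n}\Big)^{1/\beta'}
\le\frac{\R}4+C\eta^{p/\alpha}n^{1-p/q}.
\end{align*}
Here we used $(q-1)\beta=p/\alpha$ and $\beta/\beta'=p/q-1$.

\emph{The choice of $\eta$.} Put $\delta=n^{1-p/q}$. For $\eta\le\eta_0$, inequality \eqref{eq:basic} becomes
\[
\R\le2\Rh+\frac{2\Ib}{\eta}+C\eta^{p/\alpha}\delta .
\]
Take $\eta=\min\{\eta_0,(\Ib/\delta)^{\alpha/(\alpha+p)}\}$, or let $\eta\to0$ if $\Ib=0$. The last two terms then sum to at most $C\Ib+C(\Ib^{\,p}\delta^\alpha)^{1/(\alpha+p)}$. This equals $C\Phi(J)$, because $\Ib^{\,p}\delta^\alpha=J^pn^{-\alpha(p-1)}$.
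\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We give one construction for each term of $\Phi$. In both, $\mathcal W=\{0,1,\dots,N\}$, $\ell(0,\cdot)=0$ and $w^*=0$.

\emph{The second term.} Put
\[
\theta=\min\Big\{1,\big(t^pn^{-\alpha(p-1)}\big)^{1/(\alpha+p)}\Big\},\qquad N=\lceil e^{2t/\theta}\rceil\ge8,\qquad \pi=\frac{2^{-p}\theta}{n}.
\]
Let $Z=(U,X)$, where $U\sim\mathrm{Bernoulli}(\pi)$ and $X$ is independent of $U$ and uniform on $\{1,\dots,N\}$. For $w\ne0$, define
\[
\ell(w,(u,x))=1-2nu\,\one\{x=w\}.
\]
Then $\mathcal R(w)=1-2n\pi/N\ge1/2$. The inequality $r\ge-\rho F_0V_0$ holds with
\[
\rho=\one\{w\ne0\},\qquad F_0=2n(\theta/t)^{1/\alpha}u,\qquad V_0=(t/\theta)^{1/\alpha}\one\{x=w\}.
\]
Moreover,
\[
\E_\mu[F_0^p]=n^{p-1}\theta^{1+p/\alpha}t^{-p/\alpha}\le1,\qquad \E_\mu[e^{2V_0^\alpha}]\le1+\frac{e^{2t/\theta}}N\le2 .
\]
So Assumption~\ref{as:prod} holds with $M=1$.

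The empirical loss of $w\ne0$ is $1-2\,\#\{i:U_i=1,\ X_i=w\}$. Hence any ERM returns a nonzero hypothesis exactly when some $U_i=1$. This event has probability $\theta'=1-(1-\pi)^n$, which lies in $[n\pi/2,n\pi]$ because $n\pi\le1$. It follows that
\[
\R\ge\theta'/2\ge2^{-p-2}\theta,\qquad v\le\theta'\le2\R .
\]
Since $\theta'\le\theta/2$ and $t\ge1$,
\[
H(W)\le\log2+\theta'\log N\le\log2+\frac\theta2\Big(\frac{2t}\theta+\log2\Big)\le3t .
\]

\emph{The first term.} Put $\epsilon=t/(2n)\le1/2$ and $N=\lceil(1-\epsilon)^{-n}\rceil\le e^t+1$. Let $Z\in\{0,1\}^N$ have independent $\mathrm{Bernoulli}(\epsilon)$ coordinates, and let $\ell(w,z)=z_w$ for $w\ne0$. Assumption~\ref{as:prod} holds with $\rho=F_0=V_0=0$, and $v=\R$.

Let ERM return a nonzero hypothesis with zero training loss whenever there is one. This happens with probability $1-(1-(1-\epsilon)^n)^N\ge1-1/e$. Hence $\R\ge t/(4n)$, while $H(W)\le\log(e^t+2)\le3t$.

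In the construction with the larger excess risk, $\R\ge2^{-p-3}(\theta+t/n)\ge2^{-p-3}\min\{1,\Phi(t)\}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:ls}}\label{app:ls}

\begin{proof}
We may assume that $\sigma>0$ and that some $u_w$ is nonzero. Put
\[
\rho(w)=K\sigma\|u_w\|_2,\qquad F=\frac{\xi^2}{\sigma^2},\qquad V=\frac{u_w^2}{K^2\|u_w\|_2^2}.
\]
If $\|u_w\|_2>0$, then $r=u_w^2-2\xi u_w\ge-2\rho\sqrt{FV}\ge-\rho(F+V)$. If $\|u_w\|_2=0$, set $V=0$ and replace $r(w,\cdot)$ by zero. This changes $r$ only on a $Q$-null set, which is also $\Pb$-null in the nontrivial case $\Ib<\infty$. Thus Assumption~\ref{as:sum} holds with $M=K\sigma D$.

By \eqref{eq:V}, $\E_\mu[V^2]\le1$. Hence $\|u_w\|_4\le K\|u_w\|_2$, and in particular $K\ge1$. Therefore
\[
\|r(w,\cdot)\|_2\le\|u_w\|_4^2+2\|\xi\|_4\|u_w\|_4\le K(KD+2\sigma)\|u_w\|_2 .
\]
Since $\|u_w\|_2^2\le\mathcal R(w)$, we obtain $v\le B\R$ with $B=K^2(KD+2\sigma)^2$. As $2M\le B$, the claim follows from the last statement of Theorem~\ref{thm:main}.
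\end{proof}

\section{Calculation Details of Example~\ref{ex:mean}}\label{app:mean}

Here $w^*=0$ and $r(w,z)=w^2-2wz$, so $\gen=2\E[WZ_1]=8/n$. The variable $nW$ is obtained from $Z_1+\sum_{j\ge2}\zeta_j$ by adding independent noise. Data processing and the capacity formula for the Gaussian channel give
\[
I(W;Z_1)\le\frac12\log\Big(1+\frac4{n-1}\Big)\le\frac2{n-1}.
\]
The law of $Z$ is symmetric, and $\PP(Z>t)\asymp t^{-3}$. Thus $\E_\mu[e^{-\eta r(w,Z)}]=\infty$ for all $w\ne0$ and $\eta>0$. The output is a function of the sample and has a density, so $I(W;\mathcal S_n)=\infty$. For fixed $Z_2,\dots,Z_n$, the variable $r(W,Z_1)$ is a quadratic polynomial in $Z_1$ with leading coefficient $n^{-2}-2/n\ne0$. Since $\E[Z^4]=\infty$, we get $\E_{\Pb}[r^2]=\infty$.

Finally, let $E_t=\{(w,z):z>t,\ nw>t/2\}$. For fixed $n$ and $t\to\infty$,
\[
\Pb(E_t)\ge(1-o(1))\,\PP(Z>t),\qquad Q(E_t)\le n\,\PP(Z>t)\,\PP\big(Z>t/(2n)\big).
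\]
So $\Pb(E_t)^2/Q(E_t)$ stays bounded away from zero. If $\chi^2(\Pb\|Q)$ were finite, the Cauchy--Schwarz inequality would bound this ratio by $\E_Q[\Lambda^2\one_{E_t}]$, which tends to zero. Since $P_{WZ_i}=\Pb$, it follows that $\chi^2(P_{WZ_i}\|Q)=\infty$.

\end{document}
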